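# Geometry and Regret in Large Censored Inventory Networks: Near-Minimax Rates at Subexponential Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online repositioning in a closed inventory network with $n$ locations, censored demand, and no convexity condition on the costs. The known regret bound for this model, $\widetilde O(T^{n/(n+1)})$, is uninformative until the horizon $T$ is exponential in $n$. We study shorter horizons.

Suppose that repositioning costs are at most the distances between points of $[0,1]^D$, with $D\ge2$, and that demand at each location is at most a fraction $U$ of the fleet. We give an algorithm that solves two convex programs per period and has regret $\widetilde O(\sqrt{\max\{1,nU\}T}+TU^{1/D})$ against the best base-stock policy, for every demand sequence fixed in advance. This rate, capped at $T$, is optimal up to logarithmic factors even for i.i.d. demand, provided that $nU$ exceeds a universal constant and $T\le e^{cn}$. In a planar network with $U$ a large constant multiple of $1/n$, the rate is $\sqrt T+T/\sqrt n$, so it improves as locations are added.

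For i.i.d. demand, a computationally inefficient algorithm also competes with the optimal dynamic policy. Its regret in the same planar regime is $\widetilde O(T^{3/4}+T/\sqrt n)$.

## 1 INTRODUCTION

A vehicle-sharing operator moves a fixed fleet among stations and learns about demand only from the trips it serves. Jiang et al. (2026) model this task as an average-cost Markov decision process (MDP) whose state is the distribution of inventory over $n$ locations. Without any convexity condition, they prove regret $\widetilde O(T^{n/(n+1)})$ against the best base-stock policy. They regard the dependence of the exponent on $n$ as inherent, and they ask whether richer policy classes can be learned.

A city system may have a thousand stations and a few thousand days of data. Since $T^{n/(n+1)}\ge T/e$ whenever $T\le e^{n+1}$, the existing guarantee does not reach this regime. Three obstacles stand in the way of one that does. First, the cost of a base-stock policy is nonconvex in its $n$ parameters. Second, this cost depends on the joint law of demand, and a fixed fleet cannot uncensor all locations at once. Third, every exploratory change of target incurs a repositioning cost.

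We show that, below exponential horizons, the difficulty is governed by the dimension $D$ of the map containing the stations and by the largest fraction $U$ of the fleet that one station can demand. The number of stations enters the rate only through $\kappa:=\max\{1,nU\}$, which compares total peak demand with the fleet size. Our contributions are:

1. **An Algorithm for Large Networks.** Our algorithm `RandBS` has regret $\widetilde O(\sqrt{\kappa T}+TU^{1/D})$ against the best base-stock policy (Theorem 5.1). Demand and routing may be any sequence fixed in advance, subject to the bound $U$. No relation between lost-sales and repositioning costs is required.

2. **Stable Prices from Censored Sales.** Randomizing each station's level independently makes expected sales linear in the decision variables. We then construct transport prices that no single station can move by much. These prices turn one censored observation into a nearly unbiased loss estimate at every stock level, including levels that are rarely tried.

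3. **A Matching Lower Bound.** For $nU\ge C$ and $T\le e^{cn}$, both terms are necessary up to logarithmic factors and the trivial cap $T$ (Theorem 5.2). In particular, the linear term is a statistical barrier that binds every algorithm, including those that use state-dependent policies.

4. **Beyond Base-Stock Policies.** For i.i.d. demand and bounded $\kappa$, we obtain regret $\widetilde O(T^{(D+1)/(D+2)}+Tn^{-1/D})$ against the optimal dynamic policy. With no restriction on $U$, and for fixed $D$, any fixed per-period accuracy is reached within a horizon polynomial in $n$ (Theorem 6.1). These two guarantees are statistical; their algorithms are not efficient.

For planar networks with a sufficiently large constant $\kappa$, the best achievable per-period regret therefore falls like $T^{-1/2}$ until $T\approx n$. It then stays near $n^{-1/2}$ at all polynomial horizons, up to logarithms. Our bounds are not sublinear as $T\to\infty$ with $n$ fixed, and we do not characterize that limit.

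## 2 RELATED LITERATURE

**Network Inventory Management.** Benjaafar et al. (2022) study repositioning with known demand under a cost condition that yields convexity. Akturk et al. (2025) use mean-field approximations for large systems with known demand. The closest learning results are those of Jiang et al. (2026), whose model we use, and Jiang et al. (2025). The latter obtain $O(n^{2.5}\sqrt T)$ base-stock regret, also for adversarial demand, under a condition that lost-sales costs dominate repositioning costs. We impose no such condition.

**Learning from Censored Feedback.** Agrawal and Jia (2022) exploit convexity at a single location, and Agarwal et al. (2010) exploit it for separable allocation problems. Our importance weights resemble those of Lugosi et al. (2017) for the censored newsvendor. Our mirror descent analysis and our square-root lower bound follow standard semi-bandit arguments (Audibert et al., 2014). Simchowitz et al. (2016) and Han et al. (2021) show that hidden higher-order dependence makes nonlinear combinatorial bandits hard. Our linear lower bound builds on that idea, within a transport model in which the learner may also control the state.

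**Aggregative Optimization and Random Transport.** The observation that nonconvex problems with many small components are nearly convex goes back to the Shapley–Folkman lemma and Aubin and Ekeland (1976). Bonnans et al. (2023) analyze independent randomization for known, smooth aggregative objectives, and we use the same relaxation. Here the objective is nonsmooth, it is seen only through censored sales, and resampling is costly. The scale $U^{1/D}$ and the multiscale decomposition come from the theory of random transport (Dudley, 1969; Ajtai et al., 1984). The smoothing device is that of Nesterov (2005).

## 3 MODEL

A divisible fleet of size one is spread over $n\ge2$ locations. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and let $e_i$ be the coordinate vectors. An unmarked norm is Euclidean. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides powers of $\log(nT/U)$.

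### 3.1 Problem Setup

In period $t$, the learner sees the inventory $x_t\in\Delta$ and repositions it to a target $y_t\in\Delta$. A demand vector $d_t\ge0$ and a row-stochastic routing matrix $P_t$ are then realized. The learner observes $P_t$ and the sales $z_t=\min(y_t,d_t)$. With $B_t:=I-P_t^\top$, the next state is

$$x_{t+1}=y_t-B_tz_t. \tag{1}$$

Moving a unit from $i$ to $j$ costs $c_{ij}$, and losing a trip from $i$ to $j$ costs $l_{ij}$. These costs are known and are scaled to lie in $[0,1]$. The repositioning cost $M(y_t-x_t)$ is the value of a minimum-cost flow. By linear programming duality, for every zero-sum vector $v$,

$$M(v)=\max_{h\in\mathcal H}\langle h,v\rangle,\qquad \mathcal H:=\{h\in[0,1]^n: h_j-h_i\le c_{ij}\ \ \forall i,j\}. \tag{2}$$

Thus $M$ is subadditive and $0\le M(v)\le\|v\|_1/2$. The lost-sales cost is $\langle\ell_t,d_t-z_t\rangle$, where $\ell_{t,i}:=\sum_jl_{ij}P_{t,ij}\in[0,1]$.

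**Demand Bound.** We assume that $d_{t,i}\le U$ for a known $U\in(0,1]$. The case $U=1$ imposes no restriction, since truncating demand at one changes neither sales nor regret.

**Dimension of the Map.** A network has *dimension* $D$, an integer at least $2$, if the learner knows points $p_1,\dots,p_n\in[0,1]^D$ such that

$$c_{ij}\le\|p_i-p_j\|_\infty\qquad\text{for all } i\ne j.$$

Costs may be asymmetric. Euclidean and Manhattan costs in a planar region have dimension $2$ after rescaling. We write

$$\omega(u):=u^{1/D}\log(e/u),\qquad u\in(0,1].$$

Note that $\omega(u)\ge\sqrt u\log(e/u)\ge u$.

### 3.2 Performance Metric

**Modified Costs.** As in Jiang et al. (2026), we subtract the policy-independent term $\langle\ell_t,d_t\rangle$ and work with

$$\widetilde C_t:=M(y_t-x_t)-\langle\ell_t,z_t\rangle\in[-1,1].$$

**Regret Definition.** The base-stock policy $S\in\Delta$ always chooses $y_t=S$. We set

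$$\mathrm{Regret}(T):=\mathbb E\sum_{t=1}^T\widetilde C_t^{\mathtt{ALG}}-\min_{S\in\Delta}\mathbb E\sum_{t=1}^T\widetilde C_t^{S}.$$

A bound that holds for every fixed sequence $(d_t,P_t)_{t\le T}$ also holds for i.i.d. sequences, by conditioning.

When the pairs $(d_t,P_t)$ are i.i.d., we define $\mathrm{DynRegret}(T)$ in the same way, with the minimum replaced by the infimum over all nonanticipating policies that know the distribution. Dependence within a period is arbitrary. Clearly $\mathrm{DynRegret}(T)\ge\mathrm{Regret}(T)$.

## 4 ALGORITHM DESIGN

Section 4.1 separates the cost of sales from the cost of changing targets. Section 4.2 constructs stable prices. Section 4.3 uses them to learn a randomized base-stock policy. The lemmas are proved in Appendix A.

### 4.1 One-Period Costs

Let $f_t(z):=M(B_tz)-\langle\ell_t,z\rangle$, the cost of undoing the sales $z$ minus their value. This function is convex and $2$-Lipschitz in $\ell_1$. By (1) and subadditivity,

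$$\sum_{t}\widetilde C_t^{\mathtt{ALG}}\le1+\sum_tf_t(z_t)+\sum_{t<T}M(y_{t+1}-y_t), \tag{3}$$

$$\Big|\sum_t\widetilde C_t^S-\sum_tf_t(\min(S,d_t))\Big|\le1. \tag{4}$$

The map $y\mapsto f_t(\min(y,d_t))$ need not be convex, because a trip may cost more to undo than it earns.

### 4.2 Key Geometric Estimates

The first lemma approximates the transport cost in a Euclidean space in which every location has unit length.

**Lemma 4.1 (Euclidean Surrogate).** *Let the network have dimension $D$. Fix $u\in(0,1]$ and put $A:=4\omega(u)/\sqrt u$. There are a matrix $\Phi$ and a compact convex set $\Theta$ with the following properties.*

1. *The columns $\phi_1,\dots,\phi_n$ of $\Phi$ are unit vectors, and at most $1/u$ of them are distinct.*
2. *Every $\theta\in\Theta$ satisfies $\|\theta\|\le A$ and $\Phi^\top\theta\in[0,1]^n$.*
3. *The function $\overline M(v):=\max_{\theta\in\Theta}\langle\theta,\Phi v\rangle$ satisfies $|\overline M(v)-M(v)|\le2\omega(u)\|v\|_1$ for all zero-sum $v$.*

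Exact dual prices in (2) can jump when the sales at one station change. We instead use

$$\theta(v):=\operatorname{Proj}_\Theta\big(A\Phi v/\sqrt u\big),\qquad g_t(z):=B_t^\top\Phi^\top\theta(B_tz)-\ell_t. \tag{5}$$

The entry $g_{t,i}(z)$ is a smoothed marginal cost of a sale at location $i$.

**Lemma 4.2 (Stable Prices).** *For all $z,z'\in\mathbb R^n$, we have $g_t(z)\in[-2,1]^n$ and*

$$\|g_t(z)-g_t(z')\|_\infty\le16\,\omega(u)\,\|z-z'\|_1/u, \tag{6}$$

$$f_t(z)-f_t(z')\le\langle g_t(z),z-z'\rangle+\omega(u)\big(2+4\|z\|_1+4\|z'\|_1\big). \tag{7}$$

### 4.3 The RandBS Algorithm

In this subsection we take $u=U$ and write $\omega=\omega(U)$. The algorithm holds back a reserve

$$\beta:=U+\sqrt{3U\log(1/U)}\le3\omega.$$

We assume $\beta\le1/2$. Otherwise $\omega>1/6$, and the bound of Theorem 5.1 holds for every policy.

#### 4.3.1 Lifting the Policy Space

Cut the first $U$ units of stock at each location into $n$ slots of width $\delta:=U/n$. A randomized target gives each location an independent level $Y_i\in\{0,\delta,\dots,U\}$. We describe it by $q_{ij}:=\mathbb P(Y_i\ge j\delta)$, or equivalently by the probability vector $\pi$ with entries

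$$\pi_{ij}:=\delta q_{ij},\qquad \pi_0:=1-\sum_{i,j}\pi_{ij}.$$

The algorithm works on the polytope

$$\Pi:=\{\pi:\ \delta\ge\pi_{i1}\ge\dots\ge\pi_{in}\ge0\ \ \forall i,\quad \pi_0\ge\beta\}.$$

Let $a_{t,ij}:=\min\{1,(d_{t,i}/\delta-j+1)^+\}$ be the demanded fraction of slot $(i,j)$. It is observed whenever $y_{t,i}\ge j\delta$. The expected sales

$$\bar z_t(\pi)_i:=\mathbb E\min(Y_i,d_{t,i})=\sum_j\pi_{ij}a_{t,ij}$$

are linear in $\pi$.

#### 4.3.2 Algorithm Description

> **Algorithm 1** `RandBS`: Randomized Base-Stock Repositioning
>
> Start from $q_{1,ij}=1/(2\kappa)$, and set $\eta=\sqrt{\log(2\kappa)/(\kappa T)}$. For $t=1,\dots,T$:
>
> 1. Draw independent levels $Y_{t,i}$ according to $\pi_t$. Let $\mathcal E_t$ be the event $\|Y_t\|_1\le1$.
> 2. On $\mathcal E_t$, reposition to $y_t=Y_t+(1-\|Y_t\|_1)e_1$. Otherwise reposition to $y_t=e_1$.
> 3. Let $Z_t:=\min(Y_t,d_t)$, which is observed on $\mathcal E_t$. Set $\widehat L_{t,0}=2$ and
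> $$\widehat L_{t,ij}=\frac{\mathbb 1\{\mathcal E_t,\ Y_{t,i}\ge j\delta\}}{q_{t,ij}}\big(2+g_{t,i}(Z_t)\,a_{t,ij}\big).$$
> 4. Update $\pi_{t+1}=\operatorname{argmin}_{\pi\in\Pi}\ \eta\langle\widehat L_t,\pi\rangle+\mathrm{KL}(\pi\|\pi_t)$.

Each period requires the projection in (5) and the update in step 4. Both are convex programs of size polynomial in $n$ and $\log(e/U)$, and we treat them as solved exactly.

#### 4.3.3 Bias and Resampling Cost

The price $g_{t,i}(Z_t)$ depends on the same draw that determines what is observed at location $i$. The next lemma bounds the resulting bias uniformly, however small $q_{t,ij}$ is.

Let $\mathbb E_t$ denote expectation over $Y_t$ given the past. Define

$$\bar g_t:=\mathbb E_tg_t(Z_t),\qquad \bar y_t:=\mathbb E_tY_t+\pi_{t,0}e_1,$$

$$L_{t,0}:=2,\qquad L_{t,ij}:=2+\bar g_{t,i}a_{t,ij}.$$

**Lemma 4.3.** *In every period:*

1. $\|\mathbb E_t\widehat L_t-L_t\|_\infty\le19\omega$;
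2. $\mathbb E_t\langle g_t(Z_t),Z_t\rangle\le\langle\bar g_t,\bar z_t(\pi_t)\rangle+16\omega$;
3. $\mathbb E_t\|z_t-Z_t\|_1\le2\omega$;
4. $\mathbb E_tM(\pm(y_t-\bar y_t))\le13\omega$.

## 5 REGRET ANALYSIS

### 5.1 Regret Upper Bound

**Theorem 5.1.** *Let the network have dimension $D$, and let $(d_t,P_t)_{t\le T}$ be any sequence fixed in advance with $d_{t,i}\le U$. Then Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\Big(\sqrt{\kappa T\log(2\kappa)}+T\,U^{1/D}\log(e/U)\Big).$$

*Proof Sketch.* By (3) and (4), the regret has two parts: the excess one-period cost and the cost of changing targets. Lemmas 4.2 and 4.3 bound the first by the linear regret of mirror descent, plus $O(\omega)$ per period. The estimated losses have weighted second moment $O(\kappa)$, and $\Pi$ has entropy radius at most $\log(2\kappa)$. In the second part, resampling costs $O(\omega)$ per period and the movement of $\bar y_t$ costs $O(\eta\kappa)$. Appendix B gives the full proof. □

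### 5.2 Regret Lower Bound

**Theorem 5.2.** *There are universal constants $c,C>0$ with the following property. Let $D\ge2$, $C/n\le U\le1$ and $T\le e^{cn}$. For every algorithm there is an i.i.d. instance with $n$ locations, dimension $D$ and demand bound $U$ on which*

$$\mathrm{Regret}(T)\ge c\left(\min\{T,\sqrt{nUT}\}+\frac{T\,U^{1/D}}{\log^{3/2}(nT)}\right)-C.$$

*For $D=2$, the repositioning costs can be taken to be exact Euclidean distances.*

For the second term, we begin with an instance in which exponentially many base-stock policies are average-cost optimal among all dynamic policies. We then multiply the demand law of the stations used by one of them by a cosine of their total demand. The transport cost has a kink where inflow equals outflow. Because of this kink, the tilt lowers that policy's cost by an amount that decays only quadratically in the frequency of the cosine.

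A learner who sees at most half of the relevant stations receives a signal that is exponentially small in the squared frequency. Taking the normalized squared frequency to be of order $\log(nT)$ hides the improvement for the whole horizon. Appendix C gives the proof.

**Corollary 5.3.** *In the range of Theorem 5.2, the minimax base-stock regret over networks of dimension $D$ is*

$$\min\{T,\ \sqrt{nUT}+TU^{1/D}\},$$

*up to powers of $\log(nT)$ and an additive constant. This holds both for i.i.d. inputs and for arbitrary inputs fixed in advance.*

*Remark 5.4.* Both low dimension and small stations matter. If $U$ is a constant, or if $D\ge\log_2n$, the lower bound is of order $T/\log^{3/2}(nT)$ or more.

*Remark 5.5.* We do not use the $\Omega(T^{n/(n+1)})$ bound stated in Theorem 5.3 of Jiang et al. (2026). The instances in its proof have $c_{ij}=0$ and $P_t=I$. They are convex with observable subgradients, so exponentiated gradient has regret $O(\sqrt{T\log n})$ on them (see Agarwal et al., 2010). The last step of their Lemma D.2 replaces coordinatewise indicators by smaller indicators inside an upper bound.

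## 6 BEYOND BASE-STOCK POLICIES

Lemma 4.1 also lets us approximate value functions by functions that are Lipschitz in $\Phi x$. A Bellman update can then be estimated from a sample of the stations.

**Theorem 6.1.** *Let the network have dimension $D$, and let $(d_t,P_t)$ be i.i.d.*

*(a) Under the demand bound $U$, there is an algorithm with*

$$\mathrm{DynRegret}(T)\le C\log(eT)\Big(\kappa^{\frac3{D+2}}\,T^{\frac{D+1}{D+2}}+T(\kappa U)^{1/D}\Big).$$

*(b) With no restriction on $U$, for every integer $j\ge2$ there is an algorithm with*

$$\mathrm{DynRegret}(T)\le C\Big(T\,j^{-1/D}\log(ej)+(nj)^{2j+5}\Big).$$

Both algorithms explore first and then run backward induction on a grid of size exponential in $n$. The proof is in Appendix D.

The exponent $(D+1)/(D+2)$ has the same form as $n/(n+1)$, with the dimension of the map in place of the dimension $n-1$ of the simplex. We do not show that this exponent is optimal. However, for a sufficiently large constant $\kappa$ and $n^{1+2/D}\le T\le e^{cn}$, the second term of (a) dominates and matches Theorem 5.2 up to logarithms. In that range, the optimal dynamic policy and the best base-stock policy can be learned at the same rate.

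## 7 CONCLUSION

For $nU\ge C$ and horizons up to $e^{cn}$, we determined the minimax base-stock regret of censored network repositioning up to logarithmic factors. On a low-dimensional map, many small stations make the problem nearly convex and make exploration cheap. Randomization leaves a per-period error of order $U^{1/D}$, up to logarithms, and hidden dependence in demand forces the same error on every learner.

Two questions remain open within this regime. One is whether the guarantee against dynamic policies can be attained in polynomial time. The other is whether its $T^{(D+1)/(D+2)}$ term can be reduced to $\sqrt T$.

# Supplementary Materials

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 4.1

Let $J:=\lfloor\log_2(1/u)/D\rfloor$ and $r:=2^{-J}$. Then

$$2^{JD}\le1/u,\qquad r\le2u^{1/D},\qquad J+1\le\log(e/u).$$

Consider the nested dyadic partitions of $[0,1]^D$ at levels $0,\dots,J$, and keep only the cubes $Q$ that contain a location. Set

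$$\phi_i(Q):=(J+1)^{-1/2}\,\mathbb 1\{p_i\in Q\}.$$

This gives property 1, and $\Phi$ has at most $n(J+1)$ rows. Define

$$\Theta:=\{\theta:\ \|\theta\|\le A,\ \ \Phi^\top\theta\in[0,1]^n,\ \ \|\Phi^\top\theta-h\|_\infty\le r\text{ for some }h\in\mathcal H\}.$$

This set is compact and convex, and it satisfies property 2. By (2), $\overline M(v)\le M(v)+r\|v\|_1$.

Conversely, take $h\in\mathcal H$ and let $h_Q:=\min\{h_i:p_i\in Q\}$. The values of $h$ within a cube of level $k$ differ by at most $2^{-k}$. Put

$$\theta_Q:=\sqrt{J+1}\,\big(h_Q-h_{\mathrm{parent}(Q)}\big),$$

with parent value zero at level $0$. The sum defining $(\Phi^\top\theta)_i$ telescopes to $h_Q$ for the level-$J$ cube containing $p_i$. This value lies in $[0,1]$ and is within $r$ of $h_i$. Since $D\ge2$,

$$\|\theta\|^2\le(J+1)\sum_{k=0}^J2^{kD}4^{1-k}\le4(J+1)^2r^2/u\le A^2.$$

Hence $\theta\in\Theta$, so $M(v)\le\overline M(v)+r\|v\|_1$. As $r\le2\omega(u)$, property 3 follows. □

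### A.2 Proof of Lemma 4.2

The range of $g_t$ follows from $\Phi^\top\theta\in[0,1]^n$ and $B_t^\top=I-P_t$.

Each column of $\Phi B_t$ has norm at most $2$, and projection onto a convex set is nonexpansive. Therefore

$$\|g_t(z)-g_t(z')\|_\infty\le2\cdot\frac A{\sqrt u}\cdot2\|z-z'\|_1,$$

which is (6).

Put $\gamma:=\sqrt u/A$. The point $\theta(v)$ attains the maximum in

$$F(v):=\max_{\theta\in\Theta}\ \langle\theta,\Phi v\rangle-\tfrac\gamma2\|\theta\|^2.$$

Thus $F(v)-F(v')\le\langle\theta(v),\Phi(v-v')\rangle$. Also $0\le\overline M-F\le\gamma A^2/2=2\omega(u)$. Apply these facts and property 3 of Lemma 4.1 to $v=B_tz$ and $v'=B_tz'$. Since $\|B_tz\|_1\le2\|z\|_1$, we obtain (7). □

### A.3 Proof of Lemma 4.3

We drop the index $t$ and first record two facts.

The sum $\sum_{k\ne i}Y_k$ has mean at most $1-\beta$, variance at most $U$, and independent summands in $[0,U]$. By Bernstein's inequality,

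$$\mathbb P(\mathcal E^c\mid Y_i)\le\exp\Big(-\frac{(\beta-U)^2}{3U}\Big)=U. \tag{A.1}$$

Changing $Y_i$ changes $Z$ by at most $U$ in $\ell_1$. By independence and (6),

$$\big|\mathbb E[g_i(Z)\mid Y_i]-\bar g_i\big|\le16\omega. \tag{A.2}$$

*Part 1.* We have

$$\mathbb E\widehat L_{ij}=\mathbb E\big[\mathbb 1_{\mathcal E}\,(2+g_i(Z)a_{ij})\,\big|\,Y_i\ge j\delta\big].$$

The factor in parentheses lies in $[0,3]$. By (A.1), removing $\mathbb 1_{\mathcal E}$ changes the expectation by at most $3U$. By (A.2), replacing $g_i(Z)$ with $\bar g_i$ then changes it by at most $16\omega$.

*Part 2.* The variable $Z_i\ge0$ is a function of $Y_i$. So (A.2) gives $\mathbb E[g_i(Z)Z_i]\le(\bar g_i+16\omega)\mathbb EZ_i$. Sum over $i$ and use $\mathbb E\|Z\|_1\le1$.

*Part 3.* On $\mathcal E$, the vectors $z$ and $Z$ differ only at location $1$, and by at most $U$. On $\mathcal E^c$, their $\ell_1$ distance is at most $U+\|Y\|_1$. By (A.1), $\mathbb E[\mathbb 1_{\mathcal E^c}\|Y\|_1]\le U\sum_i\mathbb EY_i\le U$.

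*Part 4.* On $\mathcal E$, the difference $y-\bar y$ equals $v:=\sum_i(Y_i-\mathbb EY_i)(e_i-e_1)$. Independence gives $\mathbb E\|\Phi v\|^2\le4\sum_i\operatorname{Var}Y_i\le4U$. By Lemma 4.1, $M(\pm(y-\bar y))\le A\|\Phi v\|+4\omega$ on $\mathcal E$. On $\mathcal E^c$ this cost is at most $1$. Its expectation is therefore at most $2A\sqrt U+4\omega+U\le13\omega$. □

## B Proof of Regret Upper Bound

*Proof of Theorem 5.1.* Fix $S\in\Delta$ and write $z_t^S:=\min(S,d_t)$.

**Step 1: Mirror descent.** All iterates have full support, because $\pi_1$ does and relative entropy has infinite slope at the boundary. Put

$$W_t:=\langle\pi_t,\widehat L_t^2\rangle,\qquad R_t:=\eta\langle\widehat L_t,\pi_t-\pi_{t+1}\rangle,$$

where the square is taken entrywise. Comparing $\pi_{t+1}$ with $\pi_t$ in the update gives $\mathrm{KL}(\pi_{t+1}\|\pi_t)\le R_t$.

Next apply the variational inequality $\langle\pi',X\rangle\le\mathrm{KL}(\pi'\|\pi)+\log\langle\pi,e^X\rangle$ with $X=-2\eta\widehat L_t\le0$. Since $e^x\le1+x+x^2/2$ for $x\le0$, it yields

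$$2R_t\le\mathrm{KL}(\pi_{t+1}\|\pi_t)+2\eta^2W_t.$$

Hence $\mathrm{KL}(\pi_{t+1}\|\pi_t)\le R_t\le2\eta^2W_t$, and Pinsker's inequality gives

$$\|\pi_{t+1}-\pi_t\|_1\le2\eta\sqrt{W_t}. \tag{B.1}$$

For every $\pi\in\Pi$, first-order optimality of the update gives

$$\eta\langle\widehat L_t,\pi_{t+1}-\pi\rangle\le\mathrm{KL}(\pi\|\pi_t)-\mathrm{KL}(\pi\|\pi_{t+1}).$$

Every $\pi\in\Pi$ satisfies $\pi\le2\kappa\pi_1$ entrywise, so $\mathrm{KL}(\pi\|\pi_1)\le\log(2\kappa)$. Moreover $\mathbb E_tW_t\le4+9n^2\delta\le13\kappa$. Summing over $t$,

$$\mathbb E\sum_t\langle\widehat L_t,\pi_t-\pi\rangle\le\frac{\log(2\kappa)}\eta+26\eta\kappa T. \tag{B.2}$$

**Step 2: The comparator.** Define $\pi^S\in\Pi$ by $q^S_{ij}:=(1-\beta)\mathbb 1\{j\delta\le S_i\}$. Because $d_{t,i}\le U$,

$$\|\bar z_t(\pi^S)-z_t^S\|_1\le\beta+n\delta\le4\omega. \tag{B.3}$$

**Step 3: One-period costs.** Note that $\langle L_t,\pi\rangle=2+\langle\bar g_t,\bar z_t(\pi)\rangle$. We obtain

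$$\begin{aligned}
\mathbb E_tf_t(z_t)-f_t(z_t^S)
&\le\mathbb E_tf_t(Z_t)-f_t(z_t^S)+4\omega\\
&\le\mathbb E_t\langle g_t(Z_t),Z_t-z_t^S\rangle+14\omega\\
&\le\langle\bar g_t,\bar z_t(\pi_t)-z_t^S\rangle+30\omega\\
&\le\langle L_t,\pi_t-\pi^S\rangle+38\omega\\
&\le\mathbb E_t\langle\widehat L_t,\pi_t-\pi^S\rangle+76\omega.
\end{aligned}$$

The five lines use, in order, Lemma 4.3(3), inequality (7), Lemma 4.3(2), inequality (B.3), and Lemma 4.3(1).

**Step 4: Changing targets.** We have $\|\bar y_{t+1}-\bar y_t\|_1\le\|\pi_{t+1}-\pi_t\|_1$. Subadditivity, Lemma 4.3(4) and (B.1) give

$$\mathbb EM(y_{t+1}-y_t)\le26\omega+\eta\sqrt{13\kappa}\le26\omega+4\eta\kappa.$$

Combining Steps 3 and 4 with (3), (4) and (B.2),

$$\mathrm{Regret}(T)\le2+102\,T\omega+31\sqrt{\kappa T\log(2\kappa)}.\qquad\square$$

## C Proof of Regret Lower Bound

We prove the two terms of Theorem 5.2 on separate instances. The worse instance then gives at least half of their sum.

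Some costs below are zero. They can be raised to positive values of at most $1/T$, with co-located points separated accordingly. This changes the total modified cost of every policy by $O(1)$.

### C.1 Hard Instances for the Linear Term

**Parameters.** Put $\Lambda:=64\log(nT)\ge64$ and $K_0:=\max\{1/U,\Lambda\}$. Choose an even integer $k\ge\Lambda$ and an integer $G$ as follows.

- If $D=2$, take $k=2\lceil K_0/2\rceil$ and $G=1$.
- If $D>2$, take $k=2\lceil\Lambda/2\rceil$ and $G=\lceil K_0/k\rceil\le2/U$.

Set

$$K:=Gk,\quad s:=\frac4{7K},\quad b:=\frac{3ks}4,\quad \rho:=\frac1{10\lceil G^{1/D}\rceil},\quad \tau:=\sqrt{\Lambda/k}\le1.$$

Then $K_0\le K\le3K_0$, so $s\le U$. The hypotheses of the theorem ensure that $17K\le n$. In both cases,

$$\frac{\rho}{\Lambda\sqrt k}\ge\frac{c\,U^{1/D}}{\Lambda^{3/2}}. \tag{C.1}$$

**Network.** A central site holds $16K$ locations called *spokes*, arranged in $K$ rows of $16$. Each of $G$ further sites, called *hubs*, holds $k$ locations. Any remaining locations lie at the center and have no demand.

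Moving stock costs $0$ within a site, $\rho$ between the center and a hub, and $2\rho$ between hubs. Thus

$$M(v)=\rho\sum_{g=1}^G|v(\text{hub }g)|,$$

where $v(\text{hub }g)$ is the total of $v$ over that hub. The $G+1$ sites fit on a grid of spacing $10\rho$ in $[0,1]^D$, so the network has dimension $D$. When $G=1$, the costs are the Euclidean distances for two sites at distance $\rho$.

Let $l_{ii}=5\rho$ at spokes and $l_{ii}=10\rho$ at hub locations. All other lost-sales costs are zero.

**Null distribution.** Each period independently has one of three types.

| Type | Probability | Spoke demand | Demand at each hub location |
|---|---|---|---|
| Round trip | $1/2$ | $s$ | $3s/4$ |
| Outbound | $4/9$ | $s(3+\xi_i)/4$ | $0$ |
| Exchange | $1/18$ | $s(3+\xi_i)/4$ | $3s/4$ |

The $\xi_i$ are independent uniform signs. In round-trip periods, $P=I$. In the other periods, the rows are partitioned uniformly at random into $G$ labeled classes of size $k$. Trips from spokes of class $g$ end at hub $g$, and trips from hubs end at the center.

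**Alternatives.** Let $\mathcal A$ contain one spoke from each row. Alternative $\mathcal A$ differs from the null only in exchange periods. Given the partition, and independently across classes, the signs of the $k$ spokes of $\mathcal A$ in a class have density proportional to $1+\cos(\tau X)$, where $X$ is half their sum. All other signs remain independent and uniform.

Let $S^{\mathcal A}\in\Delta$ put $s$ at each spoke of $\mathcal A$ and $3s/4$ at each hub location. Write $\lambda(y)$ for the null expectation of $f_t(\min(y,d_t))$. By symmetry, $\lambda_0:=\lambda(S^{\mathcal A})$ does not depend on $\mathcal A$.

### C.2 Three Properties of the Construction

**Lemma C.1 (Optimality Under the Null).** *Under the null, every nonanticipating policy has expected total modified cost at least $T\lambda_0-1$.*

*Proof.* Fix $y\in\Delta$. For a spoke $i$, let $v_i:=\min(y_i,s)$. Define

$$V:=\sum_iv_i,\qquad H_g:=\sum_{i\in\text{hub }g}\min(y_i,3s/4),\qquad H:=\sum_gH_g.$$

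We measure the defects of $y$ by three nonnegative numbers:

$$\alpha:=Gb-H,\qquad w:=1-V-H,\qquad \epsilon:=\sum_i\min(v_i,s-v_i).$$

They are the shortfall at hubs, the idle stock, and the partial filling of spokes. Note that $V-Ks=\alpha-w$. Also

$$e(y):=\sum_g|y(\text{hub }g)-b|\le\alpha+w.$$

Let $Z_g$ be the total spoke sales of class $g$ in a period that is not a round trip. Then

$$\frac{\lambda(y)}\rho=\frac49\sum_g\mathbb EZ_g+\frac1{18}\sum_g\mathbb E|Z_g-H_g|-\frac52V-5H. \tag{C.2}$$

In such a period, spoke demand is uniform on $\{s/2,s\}$. Hence $\sum_g\mathbb EZ_g=3V/4+\epsilon/4$.

Let $\varphi(N):=\mathbb E|d_1+\dots+d_N-b|$ for independent spoke demands $d_i$ of this kind. The increments of $\varphi$ have absolute value at most $s$. They are nondecreasing, because $|\cdot|$ is convex and the summands are nonnegative and i.i.d. So there is $\sigma\in[-1,1]$ such that

$$\varphi(N)\ge\varphi(k)+\sigma s(N-k)\qquad\text{for all }N\ge0.$$

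Round each $v_i$ to the nearer of $0$ and $s$, and let $N_g$ count the spokes of class $g$ that are rounded to $s$. Then $|s\sum_gN_g-Ks|\le\epsilon+\alpha+w$. Therefore

$$\sum_g\mathbb E|Z_g-H_g|\ge\sum_g\mathbb E\varphi(N_g)-\epsilon-\alpha\ge G\varphi(k)-2\epsilon-2\alpha-w.$$

At $y=S^{\mathcal A}$, the three defects vanish and the left side equals $G\varphi(k)$. Substituting in (C.2),

$$\begin{aligned}
\frac{\lambda(y)-\lambda_0}\rho&\ge\frac{\alpha-w}3+\frac\epsilon9-\frac{2\epsilon+2\alpha+w}{18}-\frac52(\alpha-w)+5\alpha\\
&=\frac{49}{18}\alpha+\frac{19}9w\ \ge\ 2e(y).
\end{aligned}$$

Finally, (1) and the formula for $M$ give

$$M(y_{t+1}-x_{t+1})\ge M(B_tz_t)-\rho e(y_t)-\rho e(y_{t+1}).$$

The expected total modified cost is thus at least $\sum_t\mathbb E[\lambda(y_t)-2\rho e(y_t)]-1\ge T\lambda_0-1$. □

**Lemma C.2 (Gain from the Tilt).** *Under alternative $\mathcal A$, the base-stock policy $S^{\mathcal A}$ has expected total modified cost at most $T(\lambda_0-\Gamma)+1$, where $\Gamma:=\rho/(252\Lambda\sqrt k)$.*

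*Proof.* Let $X$ be half the sum of $k$ uniform signs, which is an integer because $k$ is even. Put $\chi(t):=\mathbb E\cos(tX)=\cos^k(t/2)\ge0$. For integers $x$, Fejér's identity reads

$$|x|=\frac1\pi\int_0^\pi\frac{1-\cos tx}{1-\cos t}\,dt.$$

It follows that

$$\mathbb E\big[|X|\cos\tau X\big]=\frac1\pi\int_0^\pi\frac{\chi(\tau)-\frac12\chi(\tau+t)-\frac12\chi(\tau-t)}{1-\cos t}\,dt. \tag{C.3}$$

We have $\chi''(t)=\frac k4\cos^{k-2}(t/2)\,(k\sin^2(t/2)-1)$. Since $k\tau^2=\Lambda\ge64$, the function $\chi$ is convex on $[\tau/2,3\tau/2]$. So the integrand in (C.3) is nonpositive for $t\le\tau/2$.

On $[\tau/2,\pi]$, the positive term integrates to

$$\chi(\tau)\cot(\tau/4)\le4e^{-\Lambda/8}/\tau.$$

On the subinterval $[\tau-k^{-1/2},\tau]$, we have $\chi(\tau-t)\ge7/8$ and $1-\cos t\le\tau^2/2$. Discarding the other negative contributions,

$$\mathbb E\big[|X|\cos\tau X\big]\le\frac{4\sqrt\Lambda\,e^{-\Lambda/8}-7/8}{\pi\tau^2\sqrt k}\le-\frac{\sqrt k}{4\Lambda}.$$

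The normalizing constant of the tilt is $1+\chi(\tau)\ge1$. Hence tilting lowers $\mathbb E|X|$ by at least $\sqrt k/(4\Lambda)$.

Under $S^{\mathcal A}$, the imbalance at a hub in an exchange period has magnitude $s|X|/2$. The expected one-period cost therefore falls by at least

$$\frac\rho{18}\cdot\frac{Gs}2\cdot\frac{\sqrt k}{4\Lambda}=\Gamma.$$

Inequality (4) completes the proof. □

**Lemma C.3 (Indistinguishability).** *For every algorithm there is an $\mathcal A$ such that the laws of the actions and observations under the null and under alternative $\mathcal A$ are within $1/T$ in total variation.*

*Proof.* Say that a target $y$ *sees* spoke $i$ if $y_i>s/2$. A target sees at most $2/s\le4K$ spokes, a quarter of the total. The observation in a period is a function of its type, its partition, and the signs of the seen spokes.

Consider one class in an exchange period, and suppose that $m\ge k/2$ of its spokes in $\mathcal A$ are unseen. Let $X'$ be half the sum of the signs of its seen spokes in $\mathcal A$. Averaging over the unseen signs, the likelihood ratio of the seen signs is

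$$\frac{1+\cos^m(\tau/2)\cos(\tau X')}{1+\cos^k(\tau/2)}.$$

This class thus contributes at most $\cos^m(\tau/2)\le e^{-\Lambda/16}$ to the total variation.

Now fix $y$, and draw $\mathcal A$ uniformly and independently of the partition. Let $\nu_a$ be the fraction of row $a$ that is seen, so the average of the $\nu_a$ is at most $1/4$. Let $N$ count the seen spokes of $\mathcal A$ in a given class. By Maclaurin's inequality,

$$\mathbb E\,3^N=\mathbb E\prod_{a\in\text{class}}(1+2\nu_a)\le(3/2)^k.$$

Hence $\mathbb P(N>k/2)\le(3/4)^{k/2}\le e^{-\Lambda/16}$. Summing over classes, the one-period total variation at $y$, averaged over $\mathcal A$, is at most $2Ge^{-\Lambda/16}$.

Couple the two experiments period by period. The total variation between the transcripts is at most the null expectation of the sum of the one-period distances. Under the null, the law of the targets does not depend on $\mathcal A$. The average over $\mathcal A$ of the transcript distance is therefore at most $2TG(nT)^{-4}\le1/T$. □

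The total modified cost is a function of the transcript with values in $[-T,T]$. For the set $\mathcal A$ of Lemma C.3, Lemma C.1 shows that the algorithm's expected cost under the alternative is at least $T\lambda_0-3$. By Lemma C.2, its regret is at least $T\Gamma-4$. Together with (C.1), this proves the linear term.

### C.3 The Square-Root Term

We reuse notation for a new instance. Let $K:=\lceil1/U\rceil$, $s:=1/K$, $N:=n-1$ and $\rho:=1/10$. Place $N$ spokes at one site, and a sink without demand at distance $\rho$. Set $l_{ii}=\rho$ and all other lost-sales costs to zero.

With probability $1/2$, each spoke has demand $s$ and $P=I$. Otherwise all trips end at the sink, and the spoke demands are independent with values in $\{s/2,s\}$. The lower value has probability $(1+\epsilon\mathbb 1\{i\in\mathcal A\})/2$.

The hidden set $\mathcal A$ contains each spoke independently with probability $p:=K/N\le4/(nU)\le1/32$. We take $\epsilon:=\min\{1/2,\ 1/(12\sqrt{pT})\}$.

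All stock that reaches the sink, except at most one unit, must be moved back. So every policy has total modified cost at least $\sum_tf_t(z_t)-1$. Given $\mathcal A$, the expected one-period cost at $y$ is

$$-\frac\rho4\sum_i\big(1+\epsilon\mathbb 1\{i\in\mathcal A\}\big)\big(\min(y_i,s)-s/2\big)^+\ \ge\ -\frac\rho8\Big(1+\epsilon s\,\#\{i\in\mathcal A:y_i>s/2\}\Big).$$

Equality holds when $y$ puts $s$ at $K$ spokes. Let $N_i:=\#\{t:y_{t,i}>s/2\}$. By (4), the regret averaged over $\mathcal A$ is at least

$$\frac{\rho\epsilon s}8\Big(T\,\mathbb E\min\{K,|\mathcal A|\}-\mathbb E\sum_{i\in\mathcal A}N_i\Big)-2. \tag{C.4}$$

The size $|\mathcal A|$ has mean $K$ and variance at most $K$. So $\mathbb E\min\{K,|\mathcal A|\}\ge K-\sqrt K/2\ge K/2$.

Put $m_i:=\mathbb E[N_i\mid i\notin\mathcal A]$. Since $\sum_iN_i\le2KT$, we have $\sum_im_i\le4KT$. By the chain rule, the relative entropy from the transcript given $i\notin\mathcal A$ to the transcript given $i\in\mathcal A$ is at most $\epsilon^2m_i$. Pinsker's inequality and Cauchy–Schwarz give

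$$\mathbb E\sum_{i\in\mathcal A}N_i\le p\sum_i\Big(m_i+T\epsilon\sqrt{m_i/2}\Big)\le KT\big(4p+\epsilon\sqrt{2pT}\big)\le KT/4.$$

Thus (C.4) is at least $\rho\epsilon T/32-2\ge c\min\{T,\sqrt{nUT}\}-2$. Some $\mathcal A$ attains at least this average, which completes the proof of Theorem 5.2. □

## D Proof of the Dynamic Regret Bounds

### D.1 Approximate Backward Induction

We use value iteration with fresh samples at each stage, as in Munos and Szepesvári (2008). Fix $u\in(0,1]$, take $\Phi$, $A$ and $\overline M$ from Lemma 4.1, and write $\omega=\omega(u)$.

Let $\mathcal Y$ consist of the points of $\Delta$ whose coordinates are multiples of $1/\lceil n/u\rceil$. Every point of $\Delta$ is within $u$ of $\mathcal Y$ in $\ell_1$. Put $H:=\lceil u^{-1/D}\rceil$ and $V_0:=0$. For $k=1,\dots,H$, define

$$Q_k(y):=\mathbb E\big[V_{k-1}(y-Bz)-\langle\ell,z\rangle\big],\qquad z=\min(y,d),$$

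$$V_k(x):=\min_{y\in\mathcal Y}\ \overline M(y-x)+\widehat Q_k(y),\qquad x\in\mathbb R^n.$$

The expectation is over a fresh pair $(d,P)$. The estimate $\widehat Q_k$ uses exploration periods reserved for stage $k$. Exploration targets do not depend on the state, so these data are independent of $V_{k-1}$. Let $\varepsilon_k:=\max_{y\in\mathcal Y}|\widehat Q_k(y)-Q_k(y)|$.

After $T_0\ge H$ exploration periods, the algorithm works in blocks of $H$ periods. When $k$ periods remain in a block, it plays a minimizer in the definition of $V_k(x)$.

**Lemma D.1.** $\mathrm{DynRegret}(T)\le4T_0+11T\omega+2T\max_k\mathbb E\varepsilon_k$.

*Proof.* By property 2 of Lemma 4.1, $|V_k(x)-V_k(x')|\le\|x-x'\|_1/2$ whenever $x-x'$ has zero sum. The transition $y\mapsto(y-d)^++P^\top\min(y,d)$ is nonexpansive in $\ell_1$. Hence $Q_k$ is $3/2$-Lipschitz on $\Delta$.

For any $x,y\in\Delta$, rounding $y$ to $\mathcal Y$ and applying property 3 of Lemma 4.1 gives

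$$M(y-x)+Q_k(y)\ge V_k(x)-\varepsilon_k-6\omega.$$

For the algorithm's choice of $y$,

$$M(y-x)+Q_k(y)\le V_k(x)+\varepsilon_k+4\omega.$$

Condition on the exploration data, and evaluate the comparison policy on an independent input sequence. Both inequalities telescope in expectation over a block. Since $V_H$ varies by at most $1$ on $\Delta$, the algorithm's expected block cost exceeds that of any nonanticipating policy, from any starting state, by at most

$$1+2\sum_k\varepsilon_k+10H\omega.$$

There are at most $T/H\le T\omega$ full blocks. Exploration and the last incomplete block contribute at most $2(T_0+H)\le4T_0$. □

Both estimators rely on the following representation. We can write $V_{k-1}(x)=W(\Phi x)$ for an $A$-Lipschitz function $W$. Put $b_i:=(\Phi Be_i,\ell_i)$, so that $\|b_i\|^2\le5$, and put $\Psi(\xi,s):=W(\xi)+s$. Then $\Psi$ is $2A$-Lipschitz, and for every $\zeta\in\mathbb R^n$,

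$$G(y,\zeta):=V_{k-1}(y-B\zeta)-\langle\ell,\zeta\rangle=\Psi\Big((\Phi y,0)-\sum_i\zeta_ib_i\Big). \tag{D.1}$$

### D.2 Proof of Theorem 6.1(a)

Take $u:=\max\{\kappa U,(\kappa^3/T)^{D/(D+2)}\}$. If $u>1$, the claim is trivial.

**Exploration.** Split the locations into at most $\lfloor1/U\rfloor$ groups, each of size at most $3\kappa$. In an exploration period, choose one location uniformly and independently from each group, and stock it with at least $U$. This reveals its demand.

Let $w_i$ equal the size of the group of $i$ if $i$ is chosen, and zero otherwise. Then $\mathbb Ew_i=1$ and $\mathbb Ew_i^2\le3\kappa$. The vector with entries $\hat z_i(y):=w_i\min(y_i,d_i)$ is observed for every $y$. Let $\widehat Q_k(y)$ be the average of $G(y,\hat z(y))$ over

$$m:=\lceil\kappa^3\log(e/u)/u\rceil$$

exploration periods. We condition on $V_{k-1}$ below.

**Bias.** The groups are independent given $(d,P)$, and $\sum_iz_i^2\le U$. By (D.1),

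$$|\mathbb E\widehat Q_k(y)-Q_k(y)|\le2A\,\mathbb E\Big\|\sum_i(w_i-1)z_ib_i\Big\|\le2A\sqrt{15\kappa U}\le C\omega.$$

**Uniform deviation.** We use the vector-contraction inequality of Maurer (2016). For a finite index set, vector-valued maps $\xi_t$ and an $L$-Lipschitz function $\Psi$, it states that

$$\mathbb E\max_y\sum_t\sigma_t\Psi(\xi_t(y))\le\sqrt2\,L\;\mathbb E\max_y\sum_t\langle\boldsymbol\sigma_t,\xi_t(y)\rangle,$$

where the $\sigma_t$ and all coordinates of the $\boldsymbol\sigma_t$ are independent uniform signs.

Let $\xi_t(y)$ be the argument of $\Psi$ in (D.1) in exploration period $t$. Apply symmetrization, and then this inequality to $\Psi-\Psi(0)$. Adjoining the zero map to the index set handles absolute values. We get

$$\mathbb E\max_y|\widehat Q_k(y)-\mathbb E\widehat Q_k(y)|\le\frac{CA}m\,\mathbb E\max_y\Big|\sum_{t=1}^m\langle\boldsymbol\sigma_t,\xi_t(y)\rangle\Big|. \tag{D.2}$$

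Now write

$$\xi_t(y)=(\Phi y,0)-\sum_i\int_0^U\mathbb 1\{s<y_i\}\,w_{t,i}\,\mathbb 1\{s<d_{t,i}\}\,b_{t,i}\,ds.$$

The first term lies in the convex hull of at most $1/u$ unit vectors. It contributes at most $\sqrt{2m\log(2/u)}$ to the expectation on the right of (D.2). The second term contributes at most

$$\sum_i\int_0^U\mathbb E\Big|\sum_tw_{t,i}\mathbb 1\{s<d_{t,i}\}\langle\boldsymbol\sigma_t,b_{t,i}\rangle\Big|\,ds\le nU\sqrt{15\kappa m}.$$

By the choice of $m$, the right side of (D.2) is at most $CA\sqrt u\le C\omega$. Hence $\mathbb E\varepsilon_k\le C\omega$.

**Conclusion.** The exploration length satisfies

$$T_0=Hm\le4\kappa^3u^{-1-1/D}\log(e/u)\le4T\omega.$$

Lemma D.1 gives $\mathrm{DynRegret}(T)\le CT\omega(u)$. Since $u\ge1/T$, this is the stated bound. □

### D.3 Proof of Theorem 6.1(b)

Take $u:=1/j$, so that the grid $\mathcal Y$ has step $1/(nj)$. We sparsify the sales vector by Maurey's sampling argument (Pisier, 1981).

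For $y\in\mathcal Y$ and a list $\mathbf i=(i_1,\dots,i_j)$ of locations in the support of $y$, define

$$\hat z(y,\mathbf i):=\frac1j\sum_{a=1}^j\frac{\min(y_{i_a},d_{i_a})}{y_{i_a}}\,e_{i_a}.$$

This vector depends on $(y,\mathbf i)$ only through the *pattern* $(i_a,y_{i_a})_{a\le j}$. It is observed under any target that agrees with the pattern. There are at most $(n^2j)^j$ patterns.

For each stage and each pattern, play one agreeing target for $m:=(nj)^4$ periods. Since $H\le j$, exploration takes $T_0\le(nj)^{2j+5}$ periods. Let $\widehat Q_k(y,\mathbf i)$ be the average of $G(y,\hat z(y,\mathbf i))$ over the periods of its pattern. Let $\widehat Q_k(y)$ be the mean of $\widehat Q_k(y,\mathbf i)$ when $i_1,\dots,i_j$ are drawn independently from $y$.

Given $(d,P)$, this random draw satisfies $\mathbb E\hat z=z$ and $\mathbb E\|\sum_i(\hat z_i-z_i)b_i\|^2\le5/j$. By (D.1), the bias of $\widehat Q_k(y)$ is at most $2A\sqrt{5u}\le C\omega$.

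Since $\|\hat z\|_1\le1$, we have $|G(y,\hat z)-V_{k-1}(y)|\le2$. There are at most $(nj+1)^nn^j$ pairs $(y,\mathbf i)$. Hoeffding's inequality and a union bound give

$$\mathbb E\max_{y,\mathbf i}\big|\widehat Q_k(y,\mathbf i)-\mathbb E\widehat Q_k(y,\mathbf i)\big|\le C\sqrt{(n+j)\log(nj)/m}\le Cu.$$

Thus $\mathbb E\varepsilon_k\le C\omega(1/j)$, and Lemma D.1 completes the proof. □
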